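\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Content-Oblivious Cache Partitioning with Refill Costs,\\ without Stationarity or Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When traffic is encrypted, an operator that shares $K$ cache slots among $P$ content providers has to size the partitions from hit and miss counts alone. Araldo, D\'an and Rossi showed that a stochastic subgradient method converges in probability to within $3P/2$ slots per provider of the best partition. Their theorem needs stationary requests and strictly convex miss curves. It gives no rate, and it does not count the traffic spent on refilling slots that change hands.

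In this paper we drop both assumptions and charge for refills. We assume that the request sequence is fixed in advance, that each provider keeps its partition filled according to a ranking that does not depend on the partition size, and that the operator can read its counters and resize after every request. We give an algorithm whose expected number of misses plus refills over $N\ge K$ requests exceeds the misses of the best fixed partition by at most $\tilde O(K^{1/3}N^{2/3}+\sqrt{PKN})$. For $P\ge2$ and $N\ge P^3K$ this matches a lower bound up to logarithmic factors, so in that range the minimax rate has no polynomial dependence on $P$. For stationary ergodic requests, the fraction served under an exactly optimal partition tends to one in probability. For i.i.d.\ requests it does so almost surely.
\end{abstract}

\section{Introduction}

End-to-end encryption hides from a network operator which objects its users ask for, and so prevents it from running a conventional cache. Araldo, D\'an and Rossi~\cite{ADR16} proposed that the operator divide its $K$ slots among $P$ Content Providers (CPs), let each CP manage its own partition, and adjust the sizes using per-CP miss counts. Their main theorem states that the virtual allocation of their Stochastic Dynamic Cache Partitioning (SDCP) algorithm converges in probability. The limit lies within $3P/2$ slots of an optimal allocation in the maximum norm~\cite[Theor.~13 and Lemma~14]{ADR16}.

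This guarantee rests on three idealizations. The first is that requests are stationary, although the simulations in~\cite{ADR16} show that SDCP needs periodic resets once popularity changes. The second is that miss curves are strictly convex, which already fails for a cyclic scan served by a Least Recently Used (LRU) partition. The third is that resizing is free. In reality a reassigned slot has to be filled over the very link that the cache should relieve. SDCP reassigns $P/2$ slots in the middle of each time slot, so its refill traffic grows linearly with time.

In this paper we remove all three. We measure the \emph{regret} $R_N$, i.e., the expected number of misses and refills over $N$ requests minus the number of misses of the best fixed allocation in hindsight. For $P\ge2$, $N\ge K$ and every request sequence fixed in advance, our algorithm achieves
\[
R_N\le 60\Lambda^2K^{1/3}N^{2/3}+30\Lambda\sqrt{PKN},\qquad \Lambda\triangleq\log_2(48PK^2N)
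\]
(Theor.~\ref{thm:main}). Conversely, every algorithm has regret $\Omega(K^{1/3}N^{2/3}/\log(2N))$ on some sequence (Theor.~\ref{thm:lower}). The two bounds agree up to logarithmic factors when $N\ge P^3K$. Over such horizons, sharing a cache among many CPs is therefore essentially no harder than sharing it between two. For stationary ergodic requests the optimality gap of $3P/2$ slots disappears (Cor.~\ref{cor:gap}).

As in~\cite{ADR16}, the operator never sees the identity of an object, and a CP fills new slots at once. We require that it fill them according to a ranking that does not depend on the partition size. In two respects the comparison favors SDCP. It reads the counters only twice per time slot, while we read them, and may resize, after each request. Moreover, its convergence concerns the last virtual iterate, while ours concerns time averages of the allocations in use.

We discuss earlier results in Sec.~\ref{sec:related}, and give the model and the algorithm in Sec.~\ref{sec:model}. Sec.~\ref{sec:analysis} contains the upper bound and its consequences, Sec.~\ref{sec:limits} the lower bound, and Sec.~\ref{sec:conclusion} the questions that remain open.

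\section{Related Work}\label{sec:related}

Content-oblivious partitioning was developed further in the journal version~\cite{ADR18} of~\cite{ADR16}. Utility-based partitioning among CPs is studied in~\cite{Dehghan,Chu}, and~\cite{BenAmeur} uses reinforcement learning while accounting for the cost of perturbing the allocation. These works rely on stochastic request models. Caching policies with regret guarantees for arbitrary sequences are known~\cite{Paschos,Bhatt}, but they observe the requested objects, which our operator cannot do.

In online resource allocation, regret bounds are available for stochastic problems with noisy gradients~\cite{Fontaine}, with per-resource rewards~\cite{Zuo} and with discretely concave objectives~\cite{Oki}. Adversarial convex losses admit regret of order $\sqrt N$, up to factors depending on the dimension and logarithms; see~\cite{Bakhtiari} and the references there. Unlike in our setting, changing the decision is free in all of these works.

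Closest to ours is the literature on adversarial bandits with a price for moving. Dekel et al.~\cite{Dekel} proved that switching costs force the exponent $2/3$, and Gan~\cite{Gan} recently determined the logarithmic factor. Koren, Livni and Mansour~\cite{KLM1,KLM2} treat movement costs on a line and in general metrics. With two CPs the full allocations form a line, and we regard the rate for $P=2$ as essentially theirs. For general $P$ their bounds involve the size and the covering numbers of the set of allocations, which can be exponential in $P$. Polynomial bounds follow by running a semi-bandit algorithm~\cite{ABL} in batches~\cite{Arora,DongTan}. In our model, batches of $T$ requests give a bound of order $\sqrt{PKNT}+KN/T$ up to logarithms, which is $P^{1/3}K^{2/3}N^{2/3}$ at best. Our leading term is smaller by a factor $(PK)^{1/3}$. We are not aware of an earlier bound with the optimal dependence on $P$, $K$ and $N$ over long horizons.

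From a technical viewpoint we borrow several tools. Entropy with size-dependent weights comes from multi-scale online learning~\cite{BDHN}. Adding a correction to the loss in order to cancel a variance term is done in~\cite{SL,CLW}, and lazy resampling in~\cite{KV,GVW}. The telescoping sum in Lemma~\ref{lem:est} is the standard one for one-sided feedback~\cite{CGGG}. Our lower bound is the construction of~\cite{Dekel} transferred to caches. What we add is a probing scheme in which every CP sweeps through partition sizes at the pace of its own requests, inside time blocks that are shared by all CPs, together with an update rule that absorbs the variance of this scheme.

\section{Lazy Sweeping Cache Partitioning}\label{sec:model}

\subsection{System Model and Problem Formulation}

A cache of $K\ge1$ slots, each holding one object, is shared by $P\ge2$ CPs. The feasible allocations are
\[
\Theta\triangleq\Big\{\theta\in\mathbb Z_{\ge0}^P:\ \sum_p\theta_p\le K\Big\}.
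\]
Each CP ranks its objects and, when it has $x$ slots, stores the first $x$ of them. The ranking may evolve with the requests, but it does not depend on the allocation. This covers the popularity ranking of~\cite{ADR16}, as well as the recency ranking of LRU and the rankings of other stack policies~\cite{Mattson}.

Request $t$ is thus described by its CP $p_t$ and by the current rank $r_t\in\{1,\dots,K+1\}$ of its object, where $K+1$ stands for all ranks above $K$. Under allocation $\theta$ it causes
\[
m_t(\theta)\triangleq\one\{r_t>\theta_{p_t}\}
\]
misses. The sequence $(p_t,r_t)_{t\ge1}$ is arbitrary, but it does not depend on the operator's choices.

Before request $t$, and without knowing $p_t$, the operator selects $\theta^{(t)}\in\Theta$. It then observes only $p_t$ and $m_t(\theta^{(t)})$. Each slot added to a partition is filled immediately at the price of one download, which is also the price of a miss. With $\theta^{(0)}=0$, the number of refills and the regret are
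\[
\Phi_N\triangleq\sum_{t=1}^N\sum_p\big(\theta_p^{(t)}-\theta_p^{(t-1)}\big)_+,\qquad
R_N\triangleq\E\Big[\sum_{t=1}^Nm_t(\theta^{(t)})+\Phi_N\Big]-\min_{u\in\Theta}\sum_{t=1}^Nm_t(u).
\]
The expectation is over the operator's randomization. The benchmark $u$ pays for no refills.

\begin{table}[t]
\centering
\caption{Main notation}
\begin{tabular}{|c|l|}
\hline
$M$, $H$ & Number of requests in a frame and in an epoch\\
$Q_f$ & Distribution over $\Theta$ used in frame $f$\\
$q_p$, $\mu_p$ & Law and mean of $\theta_p$ under $Q_f$\\
$b$, $z$ & Base allocation and probe allocation\\
$x_p(t)$, $B_p(t)$ & Sweep position of CP $p$ and the block that governs it\\
$n_p$, $\ell_p(x)$ & Requests of CP $p$ in a frame, and its misses with $x$ slots\\
$w_p$, $\kappa_p$ & Traffic weight and storage penalty (\ref{eq:weights})\\
\hline
\end{tabular}
\end{table}

\subsection{Lazy Sweeping Cache Partitioning (LSCP) Algorithm}

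Let $M$ be the power of two with $K\le M<2K$. LSCP starts afresh in consecutive \emph{epochs} of $M,2M,4M,\dots$ requests, so it does not need to know $N$. An epoch of length $H$ consists of $F=H/M$ \emph{frames} of $M$ requests, and uses the parameters
\begin{equation}\label{eq:param}
\eps\triangleq\Big(\frac KH\Big)^{1/3},\quad
\sigma\triangleq\sqrt{\frac{KH}{P}},\quad
\beta\triangleq\frac1{2HP(K+1)},\quad
\lambda\triangleq2+\log_2\frac K\beta,\quad
a\triangleq\frac{4\lambda}{\eps^2}.
\end{equation}
Note that $\eps\le1$ and $\lambda\ge\max\{5,\,1+\log_2H\}$.

For a distribution $Q$ on $\Theta$ we denote by the lower-case $q_p$ the law of $\theta_p$. For an array $h=(h_p(x))$ we write $\langle Q,h\rangle\triangleq\sum_p\sum_{x=0}^Kq_p(x)h_p(x)$. In frame $f$ the algorithm holds a distribution $Q_f$ from the set
\[
\cQ\triangleq\{Q:\ q_p(x)\ge\beta\text{ for all }p\text{ and }0\le x\le K\},
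\]
and a \emph{base allocation} $b\in\Theta$. We let $\mu_p$ be the mean of $\theta_p$ under $Q_f$, so that $\sum_p\mu_p\le K$. The frame index is omitted when no confusion arises.

\emph{Probing.} At the start of a frame the algorithm draws a fresh \emph{probe allocation} $z\sim Q_f$. Only CPs with $z_p\ge1$ can be probed. Each of them receives an independent uniform offset $O_p\in\{0,\dots,z_p-1\}$. Its \emph{sweep position} at time $t$ is
\[
x_p(t)\triangleq1+\big((O_p+k_p(t))\bmod z_p\big),
\]
where $k_p(t)$ counts the requests of $p$ in the frame strictly before $t$.

The \emph{blocks} of a frame are the frame itself, its two halves, its four quarters, and so on down to single requests. Each block is declared \emph{open} independently with probability $\eps$. For $z_p\ge1$, put $s_p\triangleq z_p+\lceil\mu_p\rceil$ and let
\[
B_p(t)\triangleq\text{the largest block containing $t$ that has fewer than $s_p$ requests of $p$ before $t$}.
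\]
This is well defined because the block $\{t\}$ qualifies. CP $p$ is \emph{probed} at time $t$ if $z_p\ge1$ and $B_p(t)$ is open.

A probed CP is given exactly its sweep position, and the others keep as much of the base allocation as fits. Formally, let $g,y\in\mathbb Z_{\ge0}^P$ with $\sum_pg_p\le K$. The allocation $\Gamma(g,y)$ first gives $g_p$ slots to each CP $p$. It then visits $p=1,\dots,P$ in turn and gives each a further $y_p$ slots, or all the remaining slots if fewer are left. The algorithm uses
\begin{equation}\label{eq:alloc}
\theta^{(t)}\triangleq\Gamma(g(t),y(t)),\qquad
(g_p(t),y_p(t))\triangleq
\begin{cases}(x_p(t),0)&\text{if $p$ is probed at time $t$,}\\(0,b_p)&\text{otherwise.}\end{cases}
\end{equation}

\emph{Update.} Let $n_p$ be the number of requests of $p$ in the frame, and let $\ell_p(x)$ be the number of those with $r_t>x$. We estimate $\ell_p(0)$ by $\hat\ell_p(0)\triangleq n_p$, and for $1\le x\le K$ we set
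\begin{equation}\label{eq:est}
\hat\ell_p(x)\triangleq\frac{X_p(x)}{\eps\,\pi_p(x)},\qquad
\pi_p(x)\triangleq\sum_{j=x}^K\frac{q_p(j)}j .
\end{equation}
Here $X_p(x)$ is the number of misses of $p$ in the frame that occur while $p$ is probed at position $x$. We further define
\begin{equation}\label{eq:weights}
w_{f,p}\triangleq\sigma+\eps\sum_{i=1}^fn_{i,p},\qquad
\kappa_{f,p}\triangleq\frac{2\lambda\,n_{f,p}}{\eps\,w_{f,p}},\qquad
h_{f,p}(x)\triangleq\hat\ell_{f,p}(x)+\kappa_{f,p}\,x .
\end{equation}
With $\psi(v,q)\triangleq v\ln(v/q)-v+q\ge0$ and with $\KL$ denoting relative entropy, let
\begin{align}
D_f(V,Q)&\triangleq\sum_p\sum_{x=0}^K(ax+w_{f,p})\,\psi\big(v_p(x),q_p(x)\big)+\sigma\,\KL(V\|Q),\label{eq:div}\\
Q_{f+1}&\triangleq\arg\min_{Q\in\cQ}\big\{\langle Q,h_f\rangle+D_f(Q,Q_f)\big\}.\label{eq:update}
\end{align}
Alg.~\ref{alg:lscp} summarizes one epoch.

\begin{algorithm}[t]
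\caption{One epoch of LSCP}\label{alg:lscp}
Let $Q_1$ be the element of $\cQ$ with maximum entropy, and draw $b\sim Q_1$\;
\For{$f=1,\dots,F$}{
Draw $z\sim Q_f$, the offsets and the open blocks\;
Serve the $M$ requests of the frame with the allocations (\ref{eq:alloc})\;
Compute $Q_{f+1}$ from (\ref{eq:est})--(\ref{eq:update})\;
Keep $b$ with probability $\min\{1,Q_{f+1}(b)/Q_f(b)\}$, and otherwise redraw it with probabilities proportional to $(Q_{f+1}-Q_f)_+$\;
}
\end{algorithm}

The design can be read as follows. A sweep tests a new size at every request, at a constant amortized refill cost. Starting and ending a probe of $p$ moves $O(s_p)$ slots on average, and the definition of $B_p(t)$ lets us charge them to $s_p$ requests of $p$. It also prevents a burst of requests from hinging on a single coin. A CP that holds much storage is expensive to probe, so its estimates are noisier, and the penalty $\kappa_px$ cancels this extra variance. Finally, the last term of (\ref{eq:div}) keeps changes of the base allocation rare.

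The optimality conditions of the two convex programs show that each $Q_f(\theta)$ is a product of $P$ factors, the $p$-th depending only on $\theta_p$. Hence $Q_f$ can be stored in $P(K+1)$ numbers. We assume that the programs are solved exactly, and we make no claim about running time.

\section{Convergence Analysis of LSCP}\label{sec:analysis}

After two auxiliary facts (Sec.~\ref{sec:prelim}), we show that the algorithm is consistent (Sec.~\ref{sec:cons}), bound its regret (Sec.~\ref{sec:conv}) and turn to stationary requests (Sec.~\ref{sec:gap}). Until Theor.~\ref{thm:main} we fix the request sequence and one epoch. We denote by $\tau_f$ the total variation distance between $Q_f$ and $Q_{f+1}$.

\subsection{Preliminaries}\label{sec:prelim}

Let $Q^\circ$ be the law of the allocation that gives a uniformly chosen CP a uniformly chosen size in $\{0,\dots,K\}$, and gives the others nothing. Its marginals satisfy $q^\circ_p(x)\ge1/(P(K+1))=2H\beta$. Hence any mixture that puts weight at least $1/(2H)$ on $Q^\circ$ lies in $\cQ$. We begin with the usual mirror descent inequality, in which we retain a term that pays for moving.

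\begin{lem}\label{lem:md}
Every $Q_f$ has full support. For every $V\in\cQ$ we have $\KL(V\|Q_1)\le P\lambda$ and
\begin{equation}\label{eq:md}
\langle Q_f-V,h_f\rangle+K\tau_f\le D_f(V,Q_f)-D_f(V,Q_{f+1})+\frac{K^2}{8\sigma}
+\frac12\sum_{p,x}\frac{q_{f,p}(x)\,h_{f,p}(x)^2}{ax+w_{f,p}} .
\end{equation}
\end{lem}
\begin{IEEEproof}
The set $\cQ$ is convex and compact. It contains a distribution of full support, namely the average of $Q^\circ$ and the uniform law. Since $v\ln v$ has derivative $-\infty$ at zero, the optimizers $Q_1,Q_2,\dots$ have full support as well. The optimality of $Q_1$ gives $\sum_\theta(V(\theta)-Q_1(\theta))\ln Q_1(\theta)\ge0$. Hence $\KL(V\|Q_1)$ is at most the entropy of $Q_1$, which is at most $P\ln(K+1)\le P\lambda$.

Marginals are linear in $Q$, so $D_f$ is a Bregman divergence. The first-order condition for (\ref{eq:update}) therefore reads
\[
\langle Q_{f+1}-V,h_f\rangle\le D_f(V,Q_f)-D_f(V,Q_{f+1})-D_f(Q_{f+1},Q_f).
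\]
For $h\ge0$ and $\omega,q>0$, the expression $h(q-v)-\omega\psi(v,q)$ is largest at $v=qe^{-h/\omega}$. Its value there is $\omega q(e^{-h/\omega}-1+h/\omega)\le qh^2/(2\omega)$. We apply this to each pair $(p,x)$ with $\omega=ax+w_{f,p}$, and apply Pinsker's inequality to the last term of (\ref{eq:div}). This gives
\[
\langle Q_f-Q_{f+1},h_f\rangle-D_f(Q_{f+1},Q_f)\le
\frac12\sum_{p,x}\frac{q_{f,p}(x)\,h_{f,p}(x)^2}{ax+w_{f,p}}-2\sigma\tau_f^2 .
\]
Adding the two inequalities and using $K\tau_f-2\sigma\tau_f^2\le K^2/(8\sigma)$ yields (\ref{eq:md}).
\end{IEEEproof}

The next lemma says that making room for a probe at most doubles the movement.

\begin{lem}\label{lem:lip}
$\|\Gamma(g,y)-\Gamma(g',y')\|_1\le2\big(\|g-g'\|_1+\|y-y'\|_1\big)$.
\end{lem}
\begin{IEEEproof}
Increasing one coordinate of $g$ or $y$ by one gives at most one more slot to that CP, and takes at most one slot from the last CP served. We can pass from $(g,y)$ to $(g',y')$ by unit steps. The constraint $\sum_pg_p\le K$ holds throughout if the decreasing steps are made first.
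\end{IEEEproof}

\subsection{Consistency}\label{sec:cons}

The allocation (\ref{eq:alloc}) depends only on requests before $t$. It is feasible because $\sum_pg_p(t)\le\sum_pz_p\le K$. It equals $b$ whenever $t$ lies in no open block. Two further properties are needed. Let $\cG$ be the $\sigma$-field generated by the probe allocations, offsets and open blocks of the whole epoch. For a block $B$, let $I_{p,B}\triangleq\{t:B_p(t)=B\}$, which we take to be empty if $z_p=0$.

\begin{lem}\label{lem:cons}
The following hold in every frame $f$.
\begin{enumerate}
\item[(a)] Each $I_{p,B}$ is an interval containing at most $s_p$ requests of $p$, and
\[
\sum_{p:\,I_{p,B}\ne\emptyset}(z_p+\mu_p)\le2|B| .
\]
\item[(b)] $Q_f$ is $\cG$-measurable. Given $\cG$, the base allocation of frame $f$ has law $Q_f$, and it changes at the end of the frame with probability $\tau_f$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
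(a) A time $t\in B$ belongs to $I_{p,B}$ exactly when two conditions hold. First, $B$ has fewer than $s_p$ requests of $p$ before $t$. Second, either $B$ is the frame, or the parent block of $B$ has at least $s_p$ requests of $p$ before $t$. The first condition defines a prefix of $B$ with at most $s_p$ requests of $p$, and the second defines a suffix. This proves the first claim.

If $B$ is the frame, the sum is at most $2K\le2|B|$. Otherwise each CP in the sum accounts for at least $s_p\ge z_p+\mu_p$ of the $2|B|$ requests in the parent.

(b) A probed CP holds exactly $x_p(t)$ slots, whatever $b$ is. So $h_f$ is a function of $Q_f$ and of the probe allocation, offsets and open blocks of the frame. By induction, all $Q_f$ are $\cG$-measurable, and $\cG$ is independent of the random seeds used to draw and update $b$. Given $\cG$, the last step of Alg.~\ref{alg:lscp} is the maximal coupling of $Q_f$ and $Q_{f+1}$, and the claim follows by induction on $f$.
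\end{IEEEproof}

\subsection{Convergence}\label{sec:conv}

We first show that the overhead of probing is $O(\eps\lambda)$ per request.

\begin{lem}\label{lem:cost}
In an epoch, the expected number of misses is at most $\eps\lambda H+\E\sum_f\langle Q_f,\ell_f\rangle$. The expected number of refills is at most $K+16\eps\lambda H+K\,\E\sum_f\tau_f$.
\end{lem}
\begin{IEEEproof}
Each request lies in $1+\log_2M\le\lambda$ blocks, so the open blocks of the epoch have expected total length at most $\eps\lambda H$. Outside them the base allocation is used. By Lemma~\ref{lem:cons}(b), using it throughout frame $f$ would cause $\langle Q_f,\ell_f\rangle$ misses in expectation given $\cG$. This proves the first claim.

Refill counts satisfy the triangle inequality. We may therefore pretend that the cache passes through the base allocation at the start and at the end of each frame. Reaching the first base allocation takes at most $K$ refills. By Lemma~\ref{lem:cons}(b), the moves between base allocations take at most $K\,\E\sum_f\tau_f$ in expectation.

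Inside a frame, Lemma~\ref{lem:lip} bounds the refills by twice the $\ell_1$ length of the path of $(g,y)$, which starts and ends at $(0,b)$. Consider an open block $B$ and a nonempty interval $I_{p,B}$ containing $k$ requests of $p$. Entering the interval moves $(g_p,y_p)$ by at most $b_p+z_p$, and so does leaving it. In between, the sweep position rises by at most $k$ in total, and hence falls by at most $k+z_p$ in total. The interval thus contributes at most $2b_p+3z_p+2k$.

Given $\cG$, this quantity has mean at most $3(z_p+\mu_p)+2k$. By Lemma~\ref{lem:cons}(a), the sum over $p$ is at most $6|B|+2|B|$. Each open block therefore causes at most $16|B|$ refills in expectation, which proves the second claim.
\end{IEEEproof}

We now turn to the quality of the estimates. Let $\E_f$ denote expectation given all random choices made before frame $f$.

\begin{lem}\label{lem:est}
For every CP $p$ and every $x$ we have $\E_f[\hat\ell_p(x)]=\ell_p(x)$. Moreover,
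\[
\sum_{x=0}^K\frac{q_p(x)\,\E_f[\hat\ell_p(x)^2]}{ax+w_p}\le\eps n_p+\frac{\lambda n_p^2}\sigma+\frac{\kappa_p\mu_p}2 .
\]
\end{lem}
\begin{IEEEproof}
The estimate at $x=0$ is exact, so fix $x\ge1$. Given $z$ with $z_p\ge x$, the block $B_p(t)$ is determined and is open with probability $\eps$. Independently, $x_p(t)=x$ with probability $1/z_p$. If $z_p<x$, CP $p$ is never probed at position $x$. Averaging over $z$, each request of $p$ is probed at position $x$ with probability $\eps\pi_p(x)$. This proves unbiasedness.

Let $c_B$ count the requests of $p$ in $I_{p,B}$ that have $x_p(t)=x$, and let $c=\sum_Bc_B$. These numbers are determined by $z$ and $O_p$. They vanish if $z_p<x$, and $\E_f[c]=n_p\pi_p(x)$. If $z_p\ge x$, position $x$ occurs exactly once in any $z_p$ consecutive requests of $p$. Together with Lemma~\ref{lem:cons}(a), this gives
\[
c\le\Big\lceil\frac{n_p}{z_p}\Big\rceil\le1+\frac{n_p}x,\qquad
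c_B\le\Big\lceil\frac{s_p}{z_p}\Big\rceil=1+\Big\lceil\frac{\mu_p}{z_p}\Big\rceil\le2+\frac{\mu_p}x .
\]
We have $X_p(x)\le\sum_{B\text{ open}}c_B$, and blocks are opened independently. Hence
\[
\E_f\big[X_p(x)^2\,\big|\,z,O_p\big]\le\eps^2c^2+\eps\sum_Bc_B^2\le\eps c\,\frac{3x+\eps n_p+\mu_p}x .
\]
Taking expectations and dividing by $\eps^2\pi_p(x)^2(ax+w_p)$, we obtain
\begin{equation}\label{eq:second}
\frac{\E_f[\hat\ell_p(x)^2]}{ax+w_p}\le\frac1{x\,\pi_p(x)}
\Big(\frac{3n_p}{\eps a}+\frac{n_p^2}{w_p}+\frac{n_p\mu_p}{\eps w_p}\Big).
\end{equation}
Since $\pi_p(1)\le1$ and $\pi_p(K)\ge\beta/K$,
\[
\sum_{x=1}^K\frac{q_p(x)}{x\,\pi_p(x)}=1+\sum_{x=1}^{K-1}\Big(1-\frac{\pi_p(x+1)}{\pi_p(x)}\Big)
\le1+\ln\frac{\pi_p(1)}{\pi_p(K)}\le\lambda-1 .
\]
The term $x=0$ of the sum in the statement is at most $n_p^2/w_p$. The whole sum is thus at most $\lambda$ times the bracket in (\ref{eq:second}). It remains to note that $3\lambda/(\eps a)\le\eps$, that $w_p\ge\sigma$ and that $\lambda n_p/(\eps w_p)=\kappa_p/2$.
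\end{IEEEproof}

Summing the terms $\kappa_p\mu_p$ directly could cost a factor $P$, because different CPs can hold most of the cache at different times. The penalty replaces the moving means $\mu_p$ by the fixed means of the benchmark.

\begin{prop}\label{prop:frame}
Let $V\in\cQ$, and let $\bar v_p$ be the mean of $\theta_p$ under $V$. Then
\[
\E\big[\langle Q_f-V,\ell_f\rangle+K\tau_f\big]\le
\E\big[D_f(V,Q_f)-D_f(V,Q_{f+1})\big]+\eps M+\frac{\lambda M^2}\sigma+\frac{K^2}{8\sigma}+\sum_p\kappa_{f,p}\bar v_p .
\]
\end{prop}
\begin{IEEEproof}
Since $w_p\ge\eps n_p$, we have $\kappa_p\le2\lambda/\eps^2=a/2$. Hence $\kappa_p^2x^2/(ax+w_p)\le\kappa_px/2$. We combine this with $h_p(x)^2/2\le\hat\ell_p(x)^2+\kappa_p^2x^2$, with Lemma~\ref{lem:est} and with $\sum_pn_p=M$. The last term of (\ref{eq:md}) then has conditional expectation at most
\[
\eps M+\frac{\lambda M^2}\sigma+\sum_p\kappa_p\mu_p .
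\]
On the other hand, unbiasedness gives
\[
\E_f\langle Q_f-V,h_f\rangle=\langle Q_f-V,\ell_f\rangle+\sum_p\kappa_p\mu_p-\sum_p\kappa_p\bar v_p .
\]
When we insert both into (\ref{eq:md}), the sums $\sum_p\kappa_p\mu_p$ cancel.
\end{IEEEproof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $P\ge2$ and $N\ge K\ge1$, and put $\Lambda=\log_2(48PK^2N)$. For every request sequence fixed in advance, LSCP satisfies
\begin{equation}\label{eq:main}
R_N\le60\,\Lambda^2K^{1/3}N^{2/3}+30\,\Lambda\sqrt{PKN}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Fix $u\in\Theta$ and consider a complete epoch of length $H$. Let $V\in\cQ$ be the mixture that puts weight $1/(2H)$ on $Q^\circ$ and the rest on $u$. Then $\sum_f\langle V,\ell_f\rangle$ exceeds the misses of $u$ in the epoch by at most one. We sum Prop.~\ref{prop:frame} over the frames, and bound the penalties and the divergences in turn.

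For each $p$, comparison with the harmonic series gives
\begin{equation}\label{eq:kappa}
\sum_f\kappa_{f,p}\le\frac{2\lambda}{\eps^2}\sum_{f:\,n_{f,p}>0}\frac{n_{f,p}}{n_{1,p}+\dots+n_{f,p}}
\le\frac{2\lambda(1+\ln H)}{\eps^2}\le\frac{2\lambda^2}{\eps^2}.
\end{equation}
As $\sum_p\bar v_p\le K$, the penalties contribute at most $2\lambda^2K/\eps^2$.

Define $D_0$ by (\ref{eq:div}) with $w_{0,p}=\sigma$. For $Q\in\cQ$ we have $\sum_x\psi(v_p(x),q_p(x))=\KL(v_p\|q_p)\le\ln(1/\beta)\le\lambda-1$. It follows that $D_f(V,Q)-D_{f-1}(V,Q)\le\eps\lambda M$. We also have $\psi(v_p(x),q_p(x))\le(\lambda-1)v_p(x)+q_p(x)$, and so
\[
\sum_{p,x}x\,\psi(v_p(x),q_p(x))\le(\lambda-1)K+K=\lambda K .
\]
With Lemma~\ref{lem:md} this gives $D_0(V,Q_1)\le a\lambda K+2\sigma P\lambda$. Therefore
\begin{align*}
\sum_f\big[D_f(V,Q_f)-D_f(V,Q_{f+1})\big]
&\le D_0(V,Q_1)+\sum_f\big[D_f(V,Q_f)-D_{f-1}(V,Q_f)\big]\\
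&\le\frac{4\lambda^2K}{\eps^2}+2\sigma P\lambda+\eps\lambda H .
\end{align*}
Since $K\le M<2K$, the other terms of Prop.~\ref{prop:frame} sum to at most $\eps H+(2\lambda+\frac18)KH/\sigma$.

We now add the overhead $K+17\eps\lambda H$ from Lemma~\ref{lem:cost}. By (\ref{eq:param}),
\[
\eps H=K/\eps^2=K^{1/3}H^{2/3}\ge K,\qquad\sigma P=KH/\sigma=\sqrt{PKH}.
\]
So the expected misses and refills of the epoch exceed the misses of $u$ by at most
\begin{equation}\label{eq:epoch}
(6\lambda^2+18\lambda+3)K^{1/3}H^{2/3}+(4\lambda+\tfrac18)\sqrt{PKH}
\le10\lambda^2K^{1/3}H^{2/3}+5\lambda\sqrt{PKH},
\end{equation}
where we used $\lambda\ge5$.

If request $N$ falls inside an epoch, replace the rest of that epoch by requests of rank $K+1$. This does not affect the run up to time $N$. The new requests miss under every allocation, so they cannot lower the excess cost, and (\ref{eq:epoch}) also covers the incomplete epoch.

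The epoch containing request $N$ has length less than $N+M\le3N$. Hence $\lambda\le\Lambda$ in all epochs concerned. Summing geometric series over these epochs gives $\sum H^{2/3}\le6N^{2/3}$ and $\sum\sqrt H\le6\sqrt N$. Adding (\ref{eq:epoch}) over the epochs proves (\ref{eq:main}).
\end{IEEEproof}

\subsection{Optimality gap}\label{sec:gap}

We return to the stationary setting of~\cite{ADR16}. Let $(p_t,r_t)_{t\ge1}$ be a stationary random sequence, independent of the operator's randomization. Let $L(\theta)\triangleq\E[m_1(\theta)]$ be the miss probability and let $L^*$ be its minimum over $\Theta$. We denote by $J_N$ the number of times $t\le N$ with $L(\theta^{(t)})>L^*$. In this subsection $P$ and $K$ are fixed, and $L$ need not be convex.

\begin{cor}\label{cor:gap}
Under LSCP the following hold.
\begin{enumerate}
\item[(a)] If the requests are stationary and ergodic, then $\E[J_N+\Phi_N]/N\to0$.
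\item[(b)] If the requests are i.i.d., then $J_N+\Phi_N=O(N^{2/3}\log^4N)$ almost surely.
\end{enumerate}
If in addition $L$ has a unique minimizer $\theta^{OPT}$, then $\frac1N\sum_{t\le N}\theta^{(t)}$ converges to $\theta^{OPT}$, in probability in case (a) and almost surely in case (b).
\end{cor}
\begin{IEEEproof}
Let $\rho_N$ be the right-hand side of (\ref{eq:main}). Let $\gamma\in(0,1]$ be the smallest positive value of $L(\theta)-L^*$, with $\gamma=1$ if there is none. Applying Theor.~\ref{thm:main} conditionally on the requests gives
\begin{equation}\label{eq:stat}
\E\Big[\sum_{t\le N}m_t(\theta^{(t)})+\Phi_N\Big]\le NL^*+\rho_N .
\end{equation}

(a) We first show that $\E[\Phi_N]=o(N)$. Comparing the objective of (\ref{eq:update}) at $Q_{f+1}$ and at $Q_f$, and using $h_f\ge0$, we get
\[
2\sigma\tau_f^2\le\sigma\,\KL(Q_{f+1}\|Q_f)\le\langle Q_f,h_f\rangle .
\]
By Lemma~\ref{lem:est} and (\ref{eq:kappa}), $\E\sum_f\langle Q_f,h_f\rangle\le H+2PK\lambda^2/\eps^2=O(H)$. The Cauchy--Schwarz inequality then gives $\E\sum_f\tau_f=O(\sqrt{FH/\sigma})=O(H^{3/4})$. Summing Lemma~\ref{lem:cost} over the epochs yields $\E[\Phi_N]=O(N^{3/4})$.

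Next, fix an integer $T$ and let
\[
\delta_T\triangleq\E\max_{\theta\in\Theta}\Big|\frac1T\sum_{t\le T}m_t(\theta)-L(\theta)\Big| .
\]
As $\Theta$ is finite, the ergodic theorem gives $\delta_T\to0$ as $T\to\infty$. Cut the first $N$ requests into windows of length $T$. The cache starts empty, so no more slots are released than refilled, and the allocation changes at most $2\Phi_N$ times. All but at most $2\Phi_N+1$ windows are therefore complete and have a constant allocation. By stationarity and (\ref{eq:stat}),
\[
\gamma\,\E[J_N]\le\E\sum_{t\le N}\big(L(\theta^{(t)})-L^*\big)\le\rho_N+N\delta_T+T\big(2\E[\Phi_N]+1\big).
\]
Dividing by $N$, and letting first $N$ and then $T$ tend to infinity, proves (a).

(b) Here $\theta^{(t)}$ is independent of request $t$, so $\E[m_t(\theta^{(t)})]=\E[L(\theta^{(t)})]$. Thus (\ref{eq:stat}) gives $\E[J_N+\Phi_N]\le\rho_N/\gamma$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $J_{2^k}+\Phi_{2^k}\le k^2\rho_{2^k}/\gamma$ for all large $k$. Since $J_N+\Phi_N$ is nondecreasing in $N$, (b) follows.

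For the last claim, observe that the average allocation is within $KJ_N/N$ of $\theta^{OPT}$ in the maximum norm.
\end{IEEEproof}

\section{Performance Limits}\label{sec:limits}

We now show that the first term of (\ref{eq:main}) cannot be avoided, even when rankings never change. The proof follows the multi-scale random walk argument of Dekel et al.~\cite{Dekel}. We give it in full because the operator has more than two allocations to choose from.

\begin{thm}\label{thm:lower}
Let $P\ge2$ and $N\ge K$. For every randomized algorithm there is a request sequence with
\[
R_N\ge\frac{K^{1/3}N^{2/3}}{512\,(1+\log_2N)} .
\]
\end{thm}
\begin{IEEEproof}
Put $d=1+\lfloor\log_2N\rfloor$ and $\Delta=(K/N)^{1/3}/(32d)$. For $1\le t\le N$, let $t^-$ be $t$ minus the largest power of two that divides $t$. Set $W_0=0$ and $W_t=W_{t^-}+\xi_t$, where the $\xi_t$ are independent centered Gaussians with variance $1/(128d)$.

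Each $W_t$ is a sum of at most $d$ increments, so Chebyshev's inequality gives $\Pr\{|W_t|>1/4\}\le1/8$. The intervals $(t^-,t]$ have at most $d$ different lengths, and those of equal length are disjoint. Hence each time lies in at most $d$ of them.

Draw $\chi$ and all $p_t$ uniformly from $\{1,2\}$, and all $U_t$ uniformly from $[0,1]$, independently of each other and of $W$. Let $r_t=K$ if $U_t\le\frac12+W_t+\Delta\one\{p_t=\chi\}$, and let $r_t=K+1$ otherwise. A request can then be a hit only if its CP holds the whole cache. We compare the algorithm with the allocation $u$ that gives all slots to CP $\chi$. It suffices to bound the excess cost on average over this random sequence, or on average given $\chi=1$.

Let $A_t\in\{1,2\}$ be the one of these two CPs that most recently held all $K$ slots, up to and including time $t$. If neither has, let $A_t=1$. Let $Z$ be the number of changes in $A_0,\dots,A_N$. When $A_t$ changes to $i$, CP $i$ holds $K$ slots. It held none at the previous change, or at time $0$ if there was no previous change. Thus $\Phi_N\ge KZ$.

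Given $\chi$, $W$ and $\theta^{(t)}$, the mean of $m_t(\theta^{(t)})-m_t(u)$ is nonnegative. It is at least $\Delta/2$ when $A_t\ne\chi$ and $|W_t|\le1/4$. Consequently, if $\E[Z\mid\chi=1]\ge(N/K)^{2/3}$, the refills alone prove the theorem. We assume the opposite from now on.

Let $Y_t=W_t+\Delta\one\{A_t=\chi\}$. Condition on the algorithm's random seed and on all $p_t$ and $U_t$, whose joint law does not depend on $\chi$. Request $t$ is a hit exactly when $\theta^{(t)}_{p_t}=K$ and $U_t\le\frac12+Y_t$. By induction, $\theta^{(t)}$ and $A_t$ are functions of $Y_1,\dots,Y_{t-1}$. Given these values and $\chi$, the variable $Y_t$ is Gaussian with variance $1/(128d)$ and mean
\[
\begin{cases}
Y_{t^-}+\Delta\big(\one\{A_t=\chi\}-\one\{A_{t^-}=\chi\}\big)&\text{if }t^-\ge1,\\
\Delta\one\{A_t=\chi\}&\text{if }t^-=0.
\end{cases}
\]
The means for $\chi=1$ and $\chi=2$ differ by at most $2\Delta$. They differ only if $t^-=0$ or if $A$ changes at a time in $(t^-,t]$, which happens for at most $d(Z+1)$ values of $t$. By the chain rule, the relative entropy between the joint laws of $Y$ and the conditioning variables under $\chi=1$ and under $\chi=2$ is at most
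\[
256\,d^2\Delta^2\big(\E[Z\mid\chi=1]+1\big)\le\frac14\Big(\frac KN\Big)^{2/3}\cdot2\Big(\frac NK\Big)^{2/3}=\frac12 .
\]
By Pinsker's inequality the two laws are within total variation distance $1/2$. Hence $\Pr\{A_t\ne\chi\}\ge1/4$ for every $t$. The expected number of excess misses is then at least $N\cdot\frac\Delta2\cdot(\frac14-\frac18)=K^{1/3}N^{2/3}/(512d)$.
\end{IEEEproof}

For $N\ge P^3K$ we have $\sqrt{PKN}\le K^{1/3}N^{2/3}$ and $\Lambda=O(\log N)$. The two theorems therefore give the following.

\begin{cor}
There are absolute constants $c_1,c_2>0$ such that, for all $P\ge2$, $K\ge1$ and $N\ge P^3K$, the minimax regret lies between $c_1K^{1/3}N^{2/3}/\log N$ and $c_2K^{1/3}N^{2/3}\log^2N$.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

An operator that sees only which CP each request belongs to, and whether it was a hit, can approach the performance of the best fixed partition on every request sequence fixed in advance, even after paying for its own refills. For $N\ge P^3K$ the price of learning is $K^{1/3}N^{2/3}$ up to logarithmic factors, and for stationary ergodic requests no optimality gap remains.

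Our results are analytical. We have not optimized the constants, and (\ref{eq:main}) is informative only over long horizons. We do not know whether the term $\sqrt{PKN}$ is needed when $N<P^3K$. It is also open whether the same rate can be reached when new slots fill up only through misses, since a sweep then no longer measures the size that it sets.

\end{document}
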